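# The Minimum Variance of Doubly Robust Treatment Effect Estimators with Proportionally Many Gaussian Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how precisely the average treatment effect can be estimated, with protection against an incorrect outcome model, when the number of confounders $d$ is proportional to the sample size $n$. The confounders are Gaussian with unknown mean and covariance. The propensity score is logistic, non-constant and unknown, with no sparsity. The ratio $d/n$ tends to a positive limit below both treatment fractions.

We find the minimax variance over small neighborhoods of the linear outcome model, in the worst case over the strength of the linear signal. It has a closed form in terms of the root of one scalar equation. It strictly exceeds Hahn's semiparametric bound, which proves a conjecture of Yadlowsky (2022) in this minimax sense.

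We construct an estimator that attains the new bound and remains $\sqrt n$-consistent when either nuisance model is misspecified. Among affine invariant weighting estimators that balance the confounders and are doubly robust, it is asymptotically the only one with minimum variance. In contrast to the classical theory, knowing the propensity score strictly lowers the bound.

## 1 Introduction

Consider estimating the average treatment effect (ATE) $\tau=E[Y(1)-Y(0)]$ of a binary treatment $W$, given observed confounders $X\in\mathbb R^d$. When $d$ is fixed, Hahn (1998) gives the smallest variance available to an estimator that does not rely on an outcome model. Augmented inverse propensity weighting (AIPW; Robins et al., 1994) attains this bound when both nuisance models are correct. It is also doubly robust: it stays consistent if one of them is wrong.

When $d/n\to\kappa>0$, neither nuisance function can be estimated consistently. Yadlowsky (2022) showed that the variances of the standard estimators are then inflated by different amounts. That paper conjectures that Hahn's bound cannot be attained, and asks which doubly robust estimator has the least variance.

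We answer both questions for Gaussian confounders, a logistic propensity score and a linear working model for the outcome. Write $\pi_w=P(W=w\mid X)$ and $p_w=E\pi_w$, and suppose that $\kappa<\min(p_0,p_1)$. In Hahn's bound, the noise variance of arm $w$ is multiplied by $E[1/\pi_w]$. We show that, in the worst case over the linear signal, this multiplier becomes $V_w(s_*)$, where

$$
V_w(s)=1+\frac{p_w}{p_w-\kappa}\left\{1-p_w+e^{s^2}E\!\left[\frac{(1-\pi_w)^2}{\pi_w}\right]-s^2\,\frac{(1-p_w)^2}{p_w}\right\}. \tag{1}
$$

The number $s_*^2$ solves equation (4) below. It is the error variance of an optimally fitted, unbiased prediction of the log odds of treatment. Setting $\kappa=s=0$ in (1) recovers $E[1/\pi_w]$.

Section 3 states the minimax theorem, whose lower bound applies to all estimators. Section 4 constructs a doubly robust estimator that attains the bound. The estimator needs no knowledge of the covariance of $X$, and it works even where the logistic maximum likelihood estimate fails to exist (Candès and Sur, 2020). Section 4 also gives a pointwise form of the bound for weighting estimators. Proofs are in Section 6.

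### 1.1 Related Work

The closest work analyzes particular estimators in this regime. Jiang et al. (2022) prove a central limit theorem for three-fold cross-fit AIPW with both models correct, and leave efficiency as an open problem. Celentano and Wainwright (2023) obtain consistency for $d>n$ with known covariance. Their simulations also indicate that AIPW loses its protection against an incorrect outcome model when $d\asymp n$. Chen et al. (2024) give $\sqrt n$-consistent moment estimators when the nuisance functions follow generalized linear models. McGrath et al. (2025) optimize the tuning of specific estimators of a related functional. None of these papers identifies the minimax variance or an estimator attaining it.

Several ingredients come from elsewhere. The correction of the inverse propensity score for Gaussian error is due to Stefanski (1989), and was applied to this problem by Yadlowsky (2022). Our correction for correlated nuisance errors has the same purpose as that of Celentano and Montanari (2024). We estimate the signal strength by moments, in the manner of Chen et al. (2024). With zero intercept, (4) is a rescaling of the equation of Taheri et al. (2020) for the best convex loss in binary regression. Barbier et al. (2019) give Bayes-optimal errors for generalized linear models with known covariance.

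Our proofs use leave-one-out and cavity arguments (El Karoui et al., 2013; Talagrand, 2011), a stability bound of the kind used for cross-validation (Bayle et al., 2020), and the Hunt–Stein argument for the triangular group (Kiefer, 1957).

## 2 Preliminaries

### 2.1 Model

We observe $n$ independent copies of $(X,W,Y)$. The vector $X$ is Gaussian, with unknown mean and unknown nonsingular covariance, and

$$
P(W=1\mid X)=\pi(X),\qquad Y=\mu_W(X)+\sigma_W\varepsilon,\qquad E[\varepsilon\mid X,W]=0,\quad E[\varepsilon^2\mid X,W]\le1. \tag{2}
$$

Here $\sigma_0,\sigma_1>0$ are fixed. Under unconfoundedness, $\tau=E[\mu_1(X)-\mu_0(X)]$. Let $\tau_n$ be the sample average of $\mu_1(X_i)-\mu_0(X_i)$, and let $v_\tau=\operatorname{Var}(\mu_1(X)-\mu_0(X))$.

The propensity score is *logistic* if $\pi(X)=\operatorname{expit}(U)=1/(1+e^{-U})$, with $U$ an affine function of $X$. Fix $\alpha\in\mathbb R$ and $\gamma>0$. A *logistic sequence* is a sequence of such laws for which $U\sim N(\alpha_n,\gamma_n^2)$ and $(\alpha_n,\gamma_n)\to(\alpha,\gamma)$.

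Limiting constants, including those in (1), are computed with $U\sim N(\alpha,\gamma^2)$. We put $A_w=E[(1-\pi_w)^2/\pi_w]$ and assume throughout that

$$
d/n\to\kappa,\qquad 0<\kappa<\min(p_0,p_1). \tag{3}
$$

The upper limit ensures that least squares can be fitted in both arms. With noise variances $\sigma_w^2$, Hahn's bound is $v_\tau+V_H$, where $V_H=\sum_w\sigma_w^2E[1/\pi_w]$.

We write $G$ for an independent standard normal variable, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_r$ for the $L^r$ norm. In inner products, $f(U)$ and $f(X)$ denote the vectors of sample values.

### 2.2 Weighting estimators

Let $x_i=(1,X_i)$, and let $L\subset\mathbb R^n$ be the column space of the matrix with rows $x_i$. Let $n_w$ be the size of arm $w$. A *weighting estimator* has the form

$$
n^{-1}(\omega_1\cdot Y-\omega_0\cdot Y),
$$

where $\omega_w\in\mathbb R^n$ vanishes outside arm $w$ and does not depend on the outcomes. When $E[\varepsilon^2\mid X,W]=1$, its conditional variance is $\sum_w\sigma_w^2\|\omega_w\|^2/n^2$.

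The estimator is *balanced* if $\omega_w-\mathbf 1\perp L$ for both $w$. This says that it is conditionally unbiased for $\tau_n$ whenever $\mu_0$ and $\mu_1$ are affine. A statistic is *invariant* if it depends only on $L$, the treatment vector and independent randomization, such as a choice of folds.

G-computation with least squares in each arm is a balanced estimator $\hat\tau_G$ with invariant weights $\omega_w^G$. On arm $w$, the vector $\omega^G_w$ agrees with an element of $L$. AIPW with least squares and logistic maximum likelihood, cross-fit over equal folds, is another balanced estimator with invariant weights.

Finally, let $\Pi_w$ be the orthogonal projection onto the vectors that vanish outside arm $w$ and are orthogonal to $L$. Thus $\Pi_wY$ is the vector of least squares residuals in that arm.

## 3 The efficiency bound

Define $\operatorname{mmse}(s)=E\operatorname{Var}(U\mid U+sG,\,W)$.

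**Proposition 1.** *For each $\kappa\in(0,1)$, the equation*

$$
\frac1{\operatorname{mmse}(s)}=\frac1{\gamma^2}+\frac1{(1-\kappa)s^2} \tag{4}
$$

*has a unique solution $s_*>0$. It satisfies $s_*^2\ge4\kappa/(1-\kappa)$.*

The proof is in Section 6.1. Set

$$
V(s)=\sum_w\sigma_w^2V_w(s),\qquad V_*=V(s_*),\qquad V_\dagger=V_H+(e^{s_*^2}-1)\sum_w\sigma_w^2A_w .
$$

Cauchy–Schwarz gives $A_w\ge(1-p_w)^2/p_w$, so $V(s)$ is strictly increasing. Hence $V_H<V(0)<V_*$.

If linearity of the outcome is trusted exactly, G-computation can fall below Hahn's bound. An efficiency question about robust estimators must therefore allow small departures from linearity. Let $\mathcal P_n(\delta,R)$ consist of the laws (2) for which:

- the propensity score is logistic, and the mean and standard deviation of $U$ are within $\delta$ of $\alpha$ and $\gamma$;
- $\mu_w=m_w+f_w$, where $m_w$ is affine, $\operatorname{Var}m_w(X)\le R^2$, and $\|f_w(X)\|_4\le\delta$.

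Define the minimax risk in excess of $v_\tau$ by

$$
\mathcal R_n(\delta,R,K)=\inf_{\tilde\tau}\ \sup_{P\in\mathcal P_n(\delta,R)}\Big\{E_P\big[n(\tilde\tau-\tau)^2\wedge K\big]-v_\tau(P)\Big\},
$$

where the infimum is over all estimators. Let $\underline{\mathcal R}(R)=\lim_{K\to\infty}\lim_{\delta\to0}\liminf_n\mathcal R_n(\delta,R,K)$, and define $\overline{\mathcal R}(R)$ in the same way with $\limsup_n$.

**Theorem 1.** *Assume (2), (3) and $\gamma>0$. There is a constant $C=C(\alpha,\gamma,\kappa,\sigma_0,\sigma_1)$ such that, for every $R>0$,*

$$
\max\{V_\dagger,\ V_*-C/R^2\}\ \le\ \underline{\mathcal R}(R)\ \le\ \overline{\mathcal R}(R)\ \le\ V_* .
$$

*In particular, the minimax risk strictly exceeds Hahn's bound for every $R$, and its excess over $v_\tau$ converges to $V_*$ as $R\to\infty$.*

The upper bound is proved in Section 6.5 and the lower bound in Section 6.6.

The gap can be large at modest dimensions. Take $\alpha=0$, $\gamma^2=5$ and $\kappa=0.08$, as in the simulations of Yadlowsky (2022). The inequality in Proposition 1 already gives $V_*>1.59\,V_H$.

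## 4 A minimum variance doubly robust estimator

### 4.1 Nuisance parameter estimation

We estimate the log odds $U_i$ in three steps.

*Step 1: signal strength.* Let RSS be the residual sum of squares from the linear regression of $W$ on $(1,X)$. Put $\hat\jmath=\{\bar W(1-\bar W)-\mathrm{RSS}/(n-d-1)\}^{1/2}$. Define $(\hat\alpha,\hat\gamma)$ by

$$
E_G\operatorname{expit}(\hat\alpha+\hat\gamma G)=\bar W,\qquad E_G[G\operatorname{expit}(\hat\alpha+\hat\gamma G)]=\hat\jmath .
$$

Let $a$ and $t$ be $\hat\alpha$ and $d/(n\hat\gamma^2)$, each rounded down to a multiple of $n^{-1/4}$.

*Step 2: leave-one-out posterior means.* Consider the density on $\mathbb R^{d+1}$ proportional to

$$
\exp\Big\{-\sum_i\ell(x_i\cdot\theta,W_i)\Big\},\qquad \ell(u,w)=\log(1+e^u)-wu+\tfrac t2(u-a)^2. \tag{5}
$$

This is the logistic posterior under a $g$-prior (Zellner, 1986). Let $b$ be its mean, and let $b_{-i}$ be the mean when the $i$th summand is omitted. Put $M_i=x_i\cdot b_{-i}$.

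*Step 3: removing shrinkage.* Using empirical moments, set

$$
\hat U_i=\hat\alpha+\frac{\hat\gamma\,\hat\jmath}{\widehat{\operatorname{Cov}}(M,W)}(M_i-\bar M),\qquad \hat s^2=\widehat{\operatorname{Var}}(\hat U)-\hat\gamma^2 .
$$

Write $\tilde U=U+s_*G$ and $\mathcal Kf(y,w)=E[f(U)\mid\tilde U=y,W=w]$.

**Proposition 2.** *Along any logistic sequence, $\hat s^2\to s_*^2$ and the empirical law of $(U_i,\hat U_i,W_i)$ converges to the law of $(U,\tilde U,W)$, both in probability. Moreover, for every bounded Lipschitz $f$ and every invariant vector $z$ with $\|z\|=O_P(\sqrt n)$,*

$$
\sum_iz_i\{f(U_i)-\mathcal Kf(\hat U_i,W_i)\}=o_P(n). \tag{6}
$$

The proof is in Section 6.3. Equation (6) says that, to first order, no invariant statistic adds information about $U_i$ beyond $(\hat U_i,W_i)$.

### 4.2 The estimator

Define

$$
\hat h_{1i}=e^{-\hat U_i-\hat s^2/2}+\frac{n_0}{n_1}\hat U_i,\qquad \hat h_{0i}=e^{\hat U_i-\hat s^2/2}-\frac{n_1}{n_0}\hat U_i,\qquad \hat k_w=\frac{n_w}{n_w-d-1}.
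$$

With $\hat\mu_w$ the least squares fit in arm $w$, our estimator is

$$
\hat\tau=\hat\tau_G+\frac{\hat k_1}{n}\sum_{W_i=1}\hat h_{1i}\{Y_i-\hat\mu_1(X_i)\}-\frac{\hat k_0}{n}\sum_{W_i=0}\hat h_{0i}\{Y_i-\hat\mu_0(X_i)\}. \tag{7}
$$

It is balanced, with invariant weights $\hat\omega_w=\omega^G_w+\hat k_w\Pi_w\hat h_w$.

Formula (7) modifies AIPW in three ways. The factor $e^{-\hat s^2/2}$ removes the bias caused by exponentiating a noisy log odds. The factor $\hat k_w$ undoes the shrinkage of in-sample residuals. The term linear in $\hat U_i$ cancels the bias caused by correlation between the errors of the two nuisance fits.

As a safeguard, fix a constant $B$. If Steps 1–3 are undefined, or if $\sum_{W_i=w}\hat h_{wi}^2>Bn$, set $\hat h_w=0$. If a least squares fit is undefined, set $\hat\tau=0$. We take $B$ to exceed the limits of $n^{-1}\sum_{W_i=w}\hat h_{wi}^2$ along logistic sequences. These limits are finite and depend only on $(\alpha,\gamma,\kappa)$.

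**Proposition 3.** *Along any logistic sequence, for any deterministic functions $f_n:\mathbb R^d\to\mathbb R$ with finite fourth moments,*

$$
(\hat\omega_w-\mathbf 1)\cdot f_n(X)=O_P\big(\sqrt n\,\|f_n(X)\|_4\big),\qquad \|\hat\omega_w\|^2/n\to V_w(s_*)\ \text{ in probability}.
$$

**Theorem 2.** *Assume (2), (3) and $\gamma>0$, and write $\mu_w=m_w+f_w$ with $m_w$ affine.*

*(a) Along any logistic sequence with $\|f_w(X)\|_4=O(1)$, we have $\sqrt n(\hat\tau-\tau_n)=O_P(1)$.*

*(b) The same holds for arbitrary propensity scores, provided that $f_0=f_1=0$ and $\liminf_nP(W=w)>\kappa$ for both $w$.*

*In (a) and (b), $\tau_n$ may be replaced by $\tau$ if $v_\tau$ is bounded.*

*(c) Along any logistic sequence with $\|f_w(X)\|_4\to0$, $v_\tau\to v_\infty<\infty$, and standard normal $\varepsilon$ independent of $(X,W)$,*

$$
\sqrt n(\hat\tau-\tau)\Rightarrow N(0,\ v_\infty+V_*).
$$

These results are proved in Sections 6.4 and 6.5.

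### 4.3 Comparison with other estimators

Theorem 1 takes a worst case over the covariance of $X$ and the outcome coefficients. For weighting estimators, the bound holds at every parameter value, including identity covariance. It also requires only consistency under an incorrect outcome model.

**Theorem 3.** *Fix a logistic sequence of laws for $(X,W)$ satisfying (3). Consider a weighting estimator that is balanced with probability tending to one, and has invariant weights with $\|\omega_w\|^2=O_P(n)$. Suppose that it is consistent whenever $\mu_0$ and $\mu_1$ are fixed bounded Lipschitz functions of $U$. Then*

$$
\frac{\|\omega_w\|^2}{n}=V_w(s_*)+\frac{\|\omega_w-\hat\omega_w\|^2}{n}+o_P(1),\qquad w=0,1.
$$

Thus a balanced estimator with invariant weights whose variance falls below the bound cannot be doubly robust. A doubly robust one that attains the bound must asymptotically use the weights of (7).

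For G-computation, Section 6.4 shows that the multiplier is

$$
V_w^G=1+\frac{p_w}{p_w-\kappa}(1-p_w+J_w).
$$

Here $J_w=E[\pi_wl_w(U)^2]$, where $l_w$ is the $\pi_w$-weighted least squares projection of $(1-\pi_w)/\pi_w$ on affine functions of $U$. Since $J_w<A_w$, we have $V_w^G<V_w(0)<V_w(s_*)$. The variance gap between G-computation and doubly robust estimators, observed by Yadlowsky (2022), therefore cannot be closed within this class.

**Corollary 1.** *In the setting of Theorem 1, suppose that the estimator is also given the function $\pi$. Then $\underline{\mathcal R}(R)$ and $\overline{\mathcal R}(R)$ converge to $V(0)<V_*$ as $R\to\infty$.*

For fixed $d$, by contrast, knowledge of the propensity score leaves the bound unchanged (Hahn, 1998). Theorem 3 and Corollary 1 are proved in Section 6.7.

## 5 Discussion

Formula (1) separates two costs of high dimension. The factor $p_w/(p_w-\kappa)$ comes from adjusting for $d$ linear terms, and it remains when the propensity score is known. The terms in $s_*$ come from estimating the propensity score, and they grow exponentially in $s_*^2$.

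The results have limits. The guarantees for (7) use Gaussian confounders and a linear working model. At a fixed signal strength $R$, Theorem 1 brackets the minimax risk but does not determine it. Its lower bound ranges over all covariance matrices, including ill-conditioned ones, whereas Theorem 3 holds at each covariance. Under misspecification of fixed size, we prove $\sqrt n$-consistency but not a limit law. The corresponding bound for a logistic outcome model is not addressed here.

## 6 Proofs

We use two standard facts about a smooth probability density $\nu\propto e^{-\Phi}$ with $\nabla^2\Phi\succeq\varrho I$.

**(F1)** We have $\operatorname{Var}_\nu g\le E_\nu[\nabla g^\top(\nabla^2\Phi)^{-1}\nabla g]\le\varrho^{-1}E_\nu\|\nabla g\|^2$ (Brascamp and Lieb, 1976). Centered linear functions with unit gradient are sub-Gaussian with variance proxy $1/\varrho$. If also $\nabla^2\Phi\preceq\varrho' I$, then the Cramér–Rao inequality gives $\operatorname{Cov}_\nu\succeq I/\varrho'$.

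**(F2)** If $\nu'\propto e^{-\Delta}\nu$, then the Wasserstein distance satisfies $\mathsf W_2(\nu,\nu')\le\varrho^{-1}(E_{\nu'}\|\nabla\Delta\|^2)^{1/2}$. This combines the logarithmic Sobolev and transport inequalities (Otto and Villani, 2000). The means of $\nu$ and $\nu'$ differ by at most $\mathsf W_2$, as do the square roots of the traces of their covariances.

### 6.1 Proof of Proposition 1

Put $x=s^{-2}$ and $y=x+\gamma^{-2}$. Let $Q=\operatorname{Var}(U\mid U+sG,W)$ and $m(x)=EQ$. The negative log posterior density of $U$ has second derivative in $(y,y+1/4]$. By (F1), $(y+1/4)^{-1}\le Q<1/y$. Therefore $\phi(x)=\{1/m(x)-\gamma^{-2}\}/x$ satisfies

$$
1<\phi(x)\le1+1/(4x).
$$

Also $\phi(x)\to\infty$ as $x\to0$, because $m(x)\le E\operatorname{Var}(U\mid W)<\gamma^2$.

The derivative formula of Guo et al. (2011), applied given $W$, is $m'(x)=-EQ^2$. Since $EQ^2\le m/y$,

$$
x^2\phi'(x)=\frac{xEQ^2}{m^2}-\frac1m+\frac1{\gamma^2}\le\frac1{\gamma^2}\Big(1-\frac1{ym}\Big)<0 .
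$$

Equation (4) reads $\phi(x)=1/(1-\kappa)$, so both claims follow. ∎

### 6.2 Auxiliary lemmas

By affine invariance we may take $X\sim N(0,I_d)$. Along a logistic sequence we may also take $X=(X^{(1)},X^\perp)$ and $U=\alpha_n+\gamma_nX^{(1)}$. We split coefficient vectors accordingly, as $b=(b_0,b_\parallel,b_\perp)$. Let $\mathcal D_{-i}$ denote the covariates and treatments of all observations other than $i$.

Consider the full sample and the samples with one or two observations removed. Call such a sample *good* if $cnI\preceq\sum_{W_i=w}x_ix_i^\top\preceq CnI$ for both $w$.

**Lemma 1.** *For any propensity scores with $\liminf_nP(W=w)>\kappa$ for both $w$, there are $c,C>0$ such that, for large $n$, each of these samples is good with probability at least $1-e^{-cn}$.*

*Proof.* Outside an event of exponentially small probability, both arms have at least $d+c_1n$ members and the design has operator norm at most $C\sqrt n$.

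Fix a set of $N\ge d+c_1n$ rows. Its centered covariate matrix has the singular values of an $(N-1)\times d$ standard Gaussian matrix. The least of these is below $y$ with probability at most $\{ey\sqrt N/(N-d)\}^{N-d}$ (Halko et al., 2011, Proposition A.3). For $y=\epsilon\sqrt n$ and small $\epsilon$, this is at most $4^{-n}$.

A union bound over the $2^n$ sets of rows shows that, in either arm, the norm of the vector $(x_i\cdot\theta)_i$ is at least $\epsilon\sqrt n$ times the norm of the slopes in $\theta$. The triangle inequality and the operator norm bound then control the intercept. ∎

In the analysis, any fitted coefficient vector, posterior covariance or inverse Gram matrix from a sample that is not good is replaced by zero. With probability tending to one this changes nothing. In the moment bounds below, the exceptional events contribute exponentially small terms by Hölder's inequality.

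**Lemma 2.** *Let $T_1,\dots,T_n$ be functions of $n$ independent observations, with $\|T_i\|_2\le C_0$. Suppose that for each $j\ne i$ there is a variable $T_i^{(j)}$, not depending on observation $j$, with $\|T_i-T_i^{(j)}\|_2\le C_0/\sqrt n$. Then*

$$
\Big\|\sum_i(T_i-E[T_i\mid\mathcal D_{-i}])\Big\|_2\le C_0\sqrt{2n}.
$$

*Proof.* Center both $T_i$ and $T_i^{(j)}$ given $\mathcal D_{-i}$. This preserves the hypotheses. Conditioning on $\mathcal D_{-i}$ or $\mathcal D_{-j}$ then gives

$$
E\,T_iT_j=E(T_i-T_i^{(j)})(T_j-T_j^{(i)})\le C_0^2/n .
$$

Summing over $i$ and $j$ proves the claim. ∎

For the next three lemmas, fix a logistic sequence and deterministic hyperparameters $(a,t)\to(\alpha,\kappa/\gamma^2)$. Write $\langle\cdot\rangle$ for expectation under (5). Let $v$ be the trace of the covariance of $\theta$, and put $u_i=x_i\cdot\theta$.

The law of $u$ on $L$ is $t$-strongly log-concave and depends only on $(L,W)$. With $\ell'=\partial\ell/\partial u$, integration by parts on $L$ gives

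$$
\sum_i\langle u_i\,\ell'(u_i,W_i)\rangle=\sum_i\big\langle(u_i-\langle u_i\rangle)\,\ell'(u_i,W_i)\big\rangle=d+1. \tag{8}
$$

Since $|\ell'(u,w)-tu|\le C$, this implies $\langle\|u\|^2\rangle\le Cn$.

**Lemma 3.** *On a good sample, $\|b\|\le C$ and $c\le v\le C$. The quantities $\|b-b_{-i}\|$, $|v-v_{-i}|$ and $\|b_{-i}-b_{-ij}\|$ are $O(n^{-1/2})$ in every $L^r$. If $\varphi(U,M,W)$ is locally Lipschitz in $M$ and $|\varphi|+|\partial_M\varphi|\le Ce^{C(|U|+|M|)}$, then*

$$
\frac1n\sum_i\varphi(U_i,M_i,W_i)=E_{\rm new}\,\varphi(U,x\cdot b,W)+O_P(n^{-1/2}), \tag{9}
$$

*where $E_{\rm new}$ averages over a new observation with $b$ fixed.*

*Proof.* On a good sample, the Hessian of the negative log density (5) lies between $cnI$ and $CnI$. The bounds on $b$ and $v$ follow from (8) and (F1). By (F2), removing observation $i$ moves the posterior in $\mathsf W_2$ by at most

$$
\frac Cn\|x_i\|\big(1+|x_i\cdot b_{-i}|+\|x_i\|/\sqrt n\big).
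$$

This is $O(n^{-1/2})$ in every $L^r$, because $b_{-i}$ is bounded and independent of $x_i$. The same argument applies to a second removal.

Now apply Lemma 2 with $T_i=\varphi(U_i,x_i\cdot b_{-i},W_i)$ and $T_i^{(j)}=\varphi(U_i,x_i\cdot b_{-ij},W_i)$. Its hypotheses hold because $x_i$ is independent of $(b_{-i},b_{-ij})$. Finally, $E_{\rm new}\varphi(U,x\cdot b,W)$ is Lipschitz in $b$ on bounded sets, so $b_{-i}$ may be replaced by $b$ in the conditional means. ∎

The next lemma shows that the true log odds behave like a posterior draw, although the true coefficients are fixed.

**Lemma 4.** *If $f$ is Lipschitz and $z$ is invariant with $\|z\|=O_P(\sqrt n)$, then $z\cdot\{f(U)-\langle f(u)\rangle\}=o_P(n)$.*

*Proof.* The law $P$ of $(L,U)$ is invariant under rotations of $\mathbb R^n$ that fix $\mathbf 1$. Hence, given $L$, we can write $U=\bar U\mathbf 1+\rho\xi$ with independent components. Here $\xi$ is uniform on the unit sphere of $L\cap\mathbf 1^\perp$, while $\bar U\sim N(\alpha_n,\gamma_n^2/n)$ and $\rho^2\sim\gamma_n^2\chi^2_{n-1}$.

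Put $t'=d/\{(n-1)\gamma_n^2\}$, and let $P_L$ be the projection on $L$. Define $P'$ by keeping the laws of $L$ and of $W\mid U$, but taking $U\mid L\sim N(\alpha_n\mathbf 1,P_L/t')$. This changes only the laws of $\bar U$ and $\rho^2$, to $N(\alpha_n,1/(nt'))$ and $\chi^2_d/t'$.

For each of these two variables, the ratio of the original density to the new density is largest at their common mean. There it equals $\{(n-1)/d\}^{1/2}(1+o(1))$, using Stirling's formula for $\rho^2$. Thus $P\le CP'$.

Under $P'$, the law of $U$ given $(L,W)$ is exactly the posterior with hyperparameters $(\alpha_n,t')$. Denote its expectation by $\langle\cdot\rangle'$. By (F1),

$$
z\cdot\{f(U)-\langle f(u)\rangle'\}=O_P(1)\,\|z\|
$$

under $P'$, and hence under $P$. By (F2) and (8), changing $(\alpha_n,t')$ to $(a,t)$ moves the law of $u$ by $o(\sqrt n)$ in $\mathsf W_2$. This proves the lemma. ∎

Let $K_v(\cdot\mid M,w)$ be the probability density proportional to $\exp\{-\ell(u,w)-(u-M)^2/(2v)\}$. Write $K_v\psi(M,w)$ for the mean of $\psi$ under it.

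**Lemma 5.** *If $\psi$ is locally Lipschitz, and $\psi$ and $\psi'$ have polynomial growth, then $n^{-1}\sum_i\{\langle\psi(u_i)\rangle-K_v\psi(M_i,W_i)\}^2\to0$ in probability. The function $\psi$ may depend on $W_i$ and $n$ if the growth bounds are uniform.*

*Proof.* Condition on a good $\mathcal D_{-1}$. Let $y,y'$ be independent draws of $\theta-b_{-1}$ from the leave-one-out posterior. By (F1), the variables $y_0$, $y\cdot y'$ and $\|y\|^2-v_{-1}$ have second moments $O(1/n)$. Given $y$ and $y'$, the pair $(x_1\cdot y,x_1\cdot y')$ is therefore Gaussian with mean $o_P(1)$ and covariance $v_{-1}I_2+o_P(1)$. Expanding the square gives

$$
E\big|E_ye^{\mathrm izx_1\cdot y}-e^{-z^2v_{-1}/2}\big|^2\to0\qquad\text{for each real }z.
$$

The variance of $x_1\cdot y$ given $x_1$ is at most $C\|x_1\|^2/n=O_P(1)$. By the continuity theorem, its law given $x_1$ is within $o_P(1)$ of $N(0,v_{-1})$ in bounded Lipschitz distance.

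Restoring the first observation gives

$$
\langle\psi(u_1)\rangle=\frac{E_y(\psi e^{-\ell})(M_1+x_1\cdot y)}{E_y(e^{-\ell})(M_1+x_1\cdot y)},\qquad \ell=\ell(\cdot,W_1).
$$

Both $\psi e^{-\ell}$ and $e^{-\ell}$ are bounded and Lipschitz. Also $M_1$ is tight and $v-v_{-1}\to0$. Hence $\langle\psi(u_1)\rangle-K_v\psi(M_1,W_1)\to0$ in probability.

On the good event, (F1) bounds both terms by polynomials in $|M_1|+\|x_1\|\|b-b_{-1}\|$, which has bounded moments. The convergence thus holds in $L^2$ on that event. Exchangeability completes the proof. ∎

### 6.3 Proof of Proposition 2

*The hyperparameters.* Let $j_n=E[X^{(1)}W]$, which has a positive limit. Let $\mathrm{RSS}_2$ be the residual sum of squares of $W$ on $(1,U)$. Then $\mathrm{RSS}_2/(n-2)=\operatorname{Var}W-j_n^2+O_P(n^{-1/2})$. Since $X^\perp$ is independent of $(U,W)$,

$$
\mathrm{RSS}/\mathrm{RSS}_2\sim\operatorname{Beta}\big(\tfrac{n-d-1}2,\tfrac{d-1}2\big).
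$$

It follows that $\hat\jmath=j_n+O_P(n^{-1/2})$.

The moment map in Step 1 is the gradient of $(\alpha,\gamma)\mapsto E\log(1+e^{\alpha+\gamma G})$, whose Hessian is positive definite. The map is therefore injective with a smooth local inverse, and $(\hat\alpha,\hat\gamma)=(\alpha_n,\gamma_n)+O_P(n^{-1/2})$.

After rounding, $(a,t)$ takes one of at most four deterministic values with probability tending to one. Each of these converges to $(\alpha,\kappa/\gamma^2)$. Here and in Section 6.4 we may consequently treat $(a,t)$ as deterministic.

*The limit of the posterior mean.* The vector $(b_0,b_\parallel,\|b_\perp\|,v)$ is bounded. Take a subsequence along which it converges in law. For a realization of the limit, let $(U,M,W)$ have the corresponding limiting law of $(U,x\cdot b,W)$. Thus $(U,M)$ is Gaussian, and $W$ is independent of $M$ given $U$. In the limit, $a=\alpha$ and $t=\kappa/\gamma^2$.

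Apply Lemmas 4 and 5 with $z_i=\varphi(M_i,W_i)$, for bounded Lipschitz $\varphi$ and $f$, and then apply (9). The randomness of $v$ is handled by a finite grid, because $K_v\psi$ has derivatives in $(M,v)$ that grow polynomially in $M$, uniformly for $v\in[c,C]$. For almost every limiting realization we obtain

$$
E\big[\varphi(M,W)\{f(U)-K_vf(M,W)\}\big]=0 .
$$

Using a countable family of test functions, we conclude that $K_v$ is the conditional law of $U$ given $(M,W)$. Dividing by the logistic likelihood gives

$$
U\mid M\sim N\big(\varsigma^2(t\alpha+M/v),\ \varsigma^2\big),\qquad \varsigma^{-2}=t+1/v. \tag{10}
$$

Under $K_v$, integration by parts gives $\operatorname{Cov}(u,\ell')=1-\operatorname{Var}(u)/v$. Passing to the limit in (8), by Lemma 5 and (9), therefore yields

$$
E\operatorname{Var}(U\mid M,W)=(1-\kappa)v. \tag{11}
$$

If $M$ were constant, (10) would give $v=\gamma^2/(1-\kappa)$. Then (11) would give $E\operatorname{Var}(U\mid W)=\gamma^2$, which is false.

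So, by (10), $M$ is an increasing affine function of $U+sG$ for some $0<s<\infty$, and $\varsigma^{-2}=\gamma^{-2}+s^{-2}$. Hence $1/v=s^{-2}+(1-\kappa)\gamma^{-2}$, and (11) becomes (4). Proposition 1 gives $s=s_*$, which determines $v$. Comparing conditional means in (10) gives

$$
M=v\{\tilde U/s_*^2+(1-\kappa)\alpha/\gamma^2\}.
$$

Thus $(b_0,b_\parallel,\|b_\perp\|,v)$ converges in probability to a constant, and the limit of $b_\parallel$ is positive.

*Rescaling.* For a new observation, $x\cdot b$ has mean $b_0$, variance $b_\parallel^2+\|b_\perp\|^2$, and covariance $b_\parallel j_n$ with $W$. Write $\hat U_i=\hat c_0+\hat c_1M_i$. By (9),

$$
(\hat c_0,\ \hat c_1,\ \hat s^2)=\Big(\alpha_n-\frac{\gamma_nb_0}{b_\parallel},\ \frac{\gamma_n}{b_\parallel},\ \frac{\gamma_n^2\|b_\perp\|^2}{b_\parallel^2}\Big)+O_P(n^{-1/2}). \tag{12}
$$

Together with (9), this proves the convergence of $\hat s^2$ and of the empirical law. The convergence includes test functions whose values and derivatives grow at most exponentially. In particular, the safeguard of Section 4.2 is inactive with probability tending to one.

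At the limiting parameters, $K_vf(M,W)=\mathcal Kf(\tilde U,W)$. Lemmas 4 and 5 now give (6). ∎

We will also need the following density property.

**Lemma 6.** *The functions $\mathcal Kf(\cdot,w)$, for bounded Lipschitz $f$, are dense in $L^2$ of the law of $\tilde U$ given $W=w$.*

*Proof.* Suppose that $g$ is orthogonal to all of them. Then $E[\pi_wg(U+s_*G)f(U)]=0$ for all such $f$. Since $\pi_w>0$, we have $Eg(u+s_*G)=0$ for almost every $u$. The Gaussian location family is complete, so $g=0$ almost everywhere. ∎

### 6.4 Proof of Proposition 3

By the symmetry $(U,W)\mapsto(-U,1-W)$, it suffices to treat $w=1$. We drop the arm subscript and write $p=p_1$, $q=p_0$, $s=s_*$ and $k=p/(p-\kappa)$. Put $\hat r=\hat\omega-\mathbf 1$ and $r^G=\omega^G-\mathbf 1$. Let $S$ be the Gram matrix of the treated arm, and let $H_{ii}$ be its leverages.

*Step 1: comparison with leave-one-out weights.* Let $p_n=P(W=1)=1-q_n$, and let $c_*$ be half the limit of $b_\parallel$. The map $\zeta(b)=\gamma_nb_\perp/\max(b_\parallel,c_*)$ is Lipschitz on bounded sets. Define

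$$
\zeta_i=\zeta(b_{-i}),\qquad h_i^\circ=e^{-U_i-\zeta_i\cdot X_i^\perp-\|\zeta_i\|^2/2}+\frac{q_n}{p_n}\,\zeta_i\cdot X_i^\perp .
$$

By Lemma 3, $\max_i\|b-b_{-i}\|\to0$ in probability. With probability tending to one, for all $i$, the variable $U_i+\zeta_i\cdot X_i^\perp$ is then the affine function of $M_i$ whose coefficients are the leading terms of (12) evaluated at $b_{-i}$. On that event the mean value theorem gives

$$
\Big|\hat h_i-\frac{n_0}{n_1}U_i-h_i^\circ\Big|\le Ce^{C|M_i|}(1+|U_i|)\{\epsilon_n+\|b-b_{-i}\|\},
$$

where $\epsilon_n=O_P(n^{-1/2})$ does not depend on $i$. The sum of the squares of these differences is $O_P(1)$.

For treated $i$,

$$
(1-H_{ii})^{-1}=1+x_i^\top S_{-i}^{-1}x_i=1+\operatorname{tr}S^{-1}+\Delta_i .
$$

Here $\Delta_i=O(n^{-1/2})$ in $L^4$. Indeed, $S_{-i}^{-1}$ is independent of $x_i$, has squared Frobenius norm $O(1/n)$, and has trace within $O(1/n)$ of $\operatorname{tr}S^{-1}$. The average of $1-H_{ii}$ over the arm is $1/\hat k$. Hence $1+\operatorname{tr}S^{-1}=\hat k+O_P(n^{-1/2})$.

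Since $\Pi U=0$, these estimates imply

$$
\|\hat r-r^\circ\|=O_P(1),\qquad\text{where}\quad r^\circ=r^G+\Pi\Big(\frac{W_ih_i^\circ}{1-H_{ii}}\Big)_{i\le n}. \tag{13}
$$

*Step 2: imbalance.* Let $f=f_n$, normalized so that $\|f(X)\|_4=1$. By (13), it suffices to prove that $r^\circ\cdot f(X)=O_P(\sqrt n)$.

Let $\beta_{-i}$ be the least squares coefficient of $f(X)$ on $x$ among the treated units other than $i$. The leave-one-out residual formula gives

$$
r^\circ\cdot f(X)=\sum_iT_i,\qquad T_i=e_i\{f(X_i)-x_i\cdot\beta_{-i}\},\qquad e_i=W_ih_i^\circ-(1-W_i).
$$

Define $e_i^{(j)}$ and $T_i^{(j)}$ by also omitting observation $j$ from both fits. The variables $e_i$ have bounded moments, and $e_i-e_i^{(j)}=O(n^{-1/2})$ in every $L^r$. The norms $\|\beta_{-i}\|$ and $\|\beta_{-ij}\|$ are bounded in $L^4$. On good samples,

$$
\beta_{-i}-\beta_{-ij}=W_jS_{-i}^{-1}x_j\{f(X_j)-x_j\cdot\beta_{-ij}\},
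$$

so this difference is $O(n^{-1/2})$ in $L^3$. All these coefficient vectors are independent of $x_i$. Hölder's inequality now verifies the hypotheses of Lemma 2.

It remains to bound the conditional means of the $T_i$. We first show that

$$
E[e_ix_i\mid\mathcal D_{-i}]=0. \tag{14}
$$

Since $\pi e^{-U}=1-\pi$, we have $E[e_i\mid U_i,\mathcal D_{-i}]=0$. This handles the first two coordinates. For the others, $E[e_iX_i^\perp\mid\mathcal D_{-i}]=-q_n\zeta_i+(q_n/p_n)p_n\zeta_i=0$. This cancellation is the reason for the linear term in $\hat h$.

By (14), $E[T_i\mid\mathcal D_{-i}]=\Psi(\zeta_i)$, where

$$
\Psi(\zeta)=E\Big[f(X)\Big\{(1-\pi)\big(e^{-\zeta\cdot X^\perp-\|\zeta\|^2/2}-1\big)+\frac{q_n}{p_n}\,\pi\,\zeta\cdot X^\perp\Big\}\Big].
$$

Expanding in Hermite polynomials of $X^\perp$ gives $\Psi(\zeta)=\sum_{m\ge1}g_m\cdot\zeta^{\otimes m}/\sqrt{m!}$. By Bessel's inequality, each tensor $g_m$ has Euclidean norm at most $C$.

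The law of $\zeta_i$ is rotation invariant, and $\|\zeta_i\|\le C$. For $\xi$ uniform on the unit sphere of $\mathbb R^{d-1}$,

$$
E(g_m\cdot\xi^{\otimes m})^2\le\|g_m\|^2/(d-1).
$$

This is immediate for $m=1$. For $m\ge2$, the best constant is the norm of the integral operator with kernel $(\xi\cdot\xi')^m$. By Schur's test, that norm is at most $E|\xi\cdot\xi'|^m\le1/(d-1)$.

Summing over $m$ gives $\|\Psi(\zeta_i)\|_2\le C/\sqrt d$. Thus $\sum_i\Psi(\zeta_i)=O_P(\sqrt n)$, which proves the first assertion.

*Step 3: G-computation.* Let $Z_0$ be the treated design with columns $(1,U)$, and let $Z_1$ be the treated design with columns $X^\perp$. Let $z_0$ and $z_1$ be the corresponding column sums over the controls. On the controls, $r^G=-1$. On the treated arm, $r^G$ is the minimum norm solution of $Z_0^\top y=z_0$ and $Z_1^\top y=z_1$.

Write this solution as $y_0+y_1$, with $y_0=Z_0(Z_0^\top Z_0)^{-1}z_0$ and $y_1\perp\operatorname{col}(Z_0)$. Given $(U,W)$, the vector $z_1-Z_1^\top y_0$ is $N(0,(n_0+\|y_0\|^2)I)$. It is independent of the projection of $Z_1$ on $\operatorname{col}(Z_0)^\perp$. Therefore $y_1$ has a uniform direction in that subspace. By Hotelling's distribution,

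$$
\|y_1\|^2\sim(n_0+\|y_0\|^2)\,\chi^2_{d-1}/\chi^2_{n_1-d}.
$$

Let $l=l_1$ and $J=J_1$ be as in Section 4.3. The law of large numbers gives, for bounded Lipschitz $f$,

$$
\frac{\|r^G\|^2}{n}\to k(q+J),\qquad \frac{r^G\cdot f(U)}n\to-E\big[\pi\{e^{-U}-l(U)\}f(U)\big]. \tag{15}
$$

*Step 4: variance.* Put $g(y)=e^{-y-s^2/2}$ and $h(y)=g(y)+(q/p)y$. By Step 2, $\hat r\cdot f(U)=o_P(n)$. Combining this with (15) and (6) gives

$$
\frac{\hat k}{n}\,(\Pi\hat h)\cdot\mathcal Kf(\hat U,1)\to E\big[\pi\{e^{-U}-l(U)\}f(U)\big]=E\big[W\,(g-l)(\tilde U)\,\mathcal Kf(\tilde U,1)\big].
$$

By Lemma 6 we may let $\mathcal Kf(\cdot,1)$ approach $h$ in $L^2$. Cauchy–Schwarz and the convergence of the empirical law then give

$$
\hat k\|\Pi\hat h\|^2/n\to E\big[W\,(g-l)(\tilde U)\,h(\tilde U)\big].
$$

Gaussian integration yields $E[WGh(\tilde U)]=-qs+qs=0$, and

$$
E[Wg(\tilde U)h(\tilde U)]=Ae^{s^2}+\frac qp\big\{E[(1-\pi)U]-qs^2\big\}.
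$$

The first of these identities and the normal equations for $l$ give

$$
E[Wl(\tilde U)h(\tilde U)]=E[Wl(U)h(\tilde U)]=J+\frac qpE[(1-\pi)U].
$$

Hence $\hat k\|\Pi\hat h\|^2/n\to Ae^{s^2}-q^2s^2/p-J$. The vectors $\mathbf 1$, $r^G$ and $\Pi\hat h$ are mutually orthogonal, so

$$
\|\hat\omega\|^2/n\to1+k(q+J)+k\big(Ae^{s^2}-q^2s^2/p-J\big)=V_1(s_*).\qquad∎
$$

### 6.5 Proof of Theorem 2 and the upper bound in Theorem 1

Since (7) is balanced,

$$
\sqrt n(\hat\tau-\tau_n)=\frac1{\sqrt n}\sum_w(2w-1)\big\{(\hat\omega_w-\mathbf 1)\cdot f_w(X)+\sigma_w\,\hat\omega_w\cdot\varepsilon\big\}. \tag{16}
$$

Given $(X,W)$, the noise term has mean zero and variance at most $\sum_w\sigma_w^2\|\hat\omega_w\|^2/n$. Also, $\sqrt n(\tau_n-\tau)$ is a function of the covariates with mean zero and variance $v_\tau$.

Part (a) follows from Proposition 3. In part (b), the terms in $f_w$ vanish. Lemma 1 gives $\|\omega_w^G\|^2=O_P(n)$ and $\hat k_w=O_P(1)$, and the safeguard gives $\|\Pi_w\hat h_w\|^2\le Bn$.

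In part (c), the terms in $f_w$ are $o_P(1)$. The noise term is conditionally Gaussian, with variance tending to $V_*$. Since $\sqrt n(\tau_n-\tau)\Rightarrow N(0,v_\infty)$, the claim follows.

For the upper bound in Theorem 1, take any $\delta_n\to0$ and any $P_n\in\mathcal P_n(\delta_n,R)$. Apply Jensen's inequality given $(X,W)$ to the concave function $y\mapsto y\wedge K$. By (16),

$$
E\big[n(\hat\tau-\tau)^2\wedge K\big]\le E\big[\{n(\tau_n-\tau)^2+V_*+o_P(1)\}\wedge K\big]\le v_\tau(P_n)+V_*+o(1).
$$

A diagonal argument gives $\overline{\mathcal R}(R)\le V_*$. ∎

### 6.6 Proof of the lower bound in Theorem 1

We construct a prior under which the posterior of $U$, given $(L,W)$, is exactly (5), and under which the covariates carry almost no further information about $U$.

Put $t=\kappa/\gamma^2$, $\lambda=R^2/(2\kappa)$, $\Omega=\operatorname{diag}(1/t,\lambda,\lambda)$ and $\Omega_n=\operatorname{diag}(1/t,n,n)$. Take $n\ge\lambda$. Fix $D>0$ and bounded Lipschitz functions $f_0,f_1$ on $\mathbb R$.

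*Step 1: the prior.* Let $Z$ be the $n\times d$ standard Gaussian matrix of whitened covariates. Write $Z=\mathbf 1\bar Z^\top+QT$ using the QR decomposition of its centered version. By Bartlett's decomposition, $\bar Z$, $Q$ and the entries of the upper triangular matrix $T$ are independent. Moreover $T_{jj}\sim\chi_{n-j}$, and $T_{jl}\sim N(0,1)$ for $l>j$.

Independently of $Z$, draw the rows $\Theta_j\in\mathbb R^3$ of a $d\times3$ matrix $\Theta$ in the order $j=d,\dots,1$:

$$
\Theta_j=(\Omega-\Xi_j)^{1/2}\eta_j,\qquad \Xi_j=\sum_{l>j}\Theta_l\Theta_l^\top .
$$

Here $\eta_j$ consists of the first three coordinates of an independent uniform unit vector in $\mathbb R^{n-j}$. Since $\|\eta_j\|\le1$, induction gives $\Xi_j\preceq\Omega$.

We have $T_{jj}\eta_j\sim N(0,I_3)$. Given the later rows of $\Theta$ and $T$, row $j$ of $T\Theta$ is thus a sum of independent $N(0,\Omega-\Xi_j)$ and $N(0,\Xi_j)$ vectors. Hence the rows of $T\Theta$ are independent $N(0,\Omega)$.

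Put $\Xi=\Theta^\top\Theta\preceq\Omega$. Given $\Theta$, the matrix $(T\Theta)^\top T\Theta$ is Wishart with $n-1$ degrees of freedom and scale $\Xi$. Comparing the two laws of large numbers for this matrix shows that $\Xi\to\kappa\Omega$ in probability.

Draw $\xi'\mid\Theta\sim N(0,\Omega_n-\Xi)$. For a whitened covariate vector $z$, define the affine functions

$$
(U,m_0,m_1)^\top=(\alpha,0,0)^\top+\xi'/\sqrt n+\Theta^\top z .
$$

Take standard normal errors and $\mu_w=m_w+\vartheta_wf_w(U)/\sqrt n$, with independent $\vartheta_w\sim N(0,D)$. For each $\delta>0$, the resulting law lies in $\mathcal P_n(\delta,R)$ with prior probability tending to one. The mean and standard deviation of $U$ tend to $(\alpha,\gamma)$, and $v_\tau\to2\kappa\lambda$. Limits proved along all logistic sequences therefore also hold under the prior.

Let $\xi=\sqrt n\,\Theta^\top\bar Z$ and $\Lambda=\xi+\xi'$. Then $\Lambda\sim N(0,\Omega_n)$, independently of $(\Theta,T,Q)$. The $n\times3$ matrix of sample values of $(U,m_0,m_1)$ is

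$$
\mathbf 1\{(\alpha,0,0)+\Lambda^\top/\sqrt n\}+QT\Theta .
$$

Given $Q$, its columns are independent, with

$$
U\sim N(\alpha\mathbf 1,P_L/t),\qquad m_w\sim N(0,\ \mathbf 1\mathbf 1^\top+\lambda QQ^\top). \tag{17}
$$

In particular, the law of $U$ given $(Q,W)$ is that of $u$ under (5), with hyperparameters $(\alpha,t)$.

*Step 2: the mean and covariance of $X$.* Let $\mathcal G$ be the group of upper triangular matrices of order $d+1$ with positive diagonal and top left entry $1$. Set $[\mathbf 1,X]=[\mathbf 1,Z]g$, where $g\in\mathcal G$ has an independent prior $\nu$. Then $[\mathbf 1,X]=[\mathbf 1,Q]g_Zg$, where $g_Z\in\mathcal G$ is determined by $(\bar Z,T)$.

The group $\mathcal G$ is solvable, hence amenable. By Reiter's property (Paterson, 1988), for each compact subset of $\mathcal G$ there is a probability measure that is arbitrarily close in total variation to all its left translates by that subset. We can thus choose $\nu$ with $E\|g_Z\nu-\nu\|_{\rm TV}\le1/n$.

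None of $Q,W,Y,\tau$ depends on $g$. Replacing $g_Zg$ by an independent draw from $\nu$ changes every Bayes risk by at most $K/n$. We may therefore restrict attention to randomized functions of $(Q,W,Y)$.

*Step 3: reduction to a Gaussian linear model.* Let $F_w=E[f_w(U)\mid Q,W]\in\mathbb R^n$. By (F1) and the law of large numbers, the population mean of $f_w(U)$ equals $\bar F_w+o_P(1)$. The population mean of $m_w$ equals $\bar m_w-\xi_w/\sqrt n$, where $\xi_0,\xi_1$ denote the last two coordinates of $\xi$.

Given $(\Theta,\Lambda)$, the vector $\xi$ is independent of $(T,Q,W,\vartheta,\varepsilon)$. It is Gaussian with mean $\Xi\Omega_n^{-1}\Lambda$ and covariance $\Xi-\Xi\Omega_n^{-1}\Xi$. For its last two coordinates, these converge to $0$ and $\kappa\lambda I_2$. Consequently

$$
\sqrt n\,\tau=\sum_w\frac{2w-1}{\sqrt n}\,\mathbf 1\cdot\Big(m_w+\frac{\vartheta_wF_w}{\sqrt n}\Big)+\sqrt{2\kappa\lambda}\;G+o_P(1), \tag{18}
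$$

with $G$ independent of $(Q,U,W,m_0,m_1,\vartheta,\varepsilon)$. The remainder can be dropped because the loss is bounded and Lipschitz.

Next we replace $f_w(U_i)$ by $F_{wi}$ in the outcomes. Given $(Q,W,m_0,m_1,\vartheta)$, the standardized difference of the outcome means is the random vector with entries

$$
y_i=\frac{\vartheta_{W_i}\{f_{W_i}(U_i)-F_{W_ii}\}}{\sigma_{W_i}\sqrt n}.
$$

For fixed $\vartheta$, it has bounded norm and mean zero. By (F1), its covariance is at most $(C/n)I$. With $y'$ an independent copy, the $\chi^2$-divergence of the original conditional law of $Y$ from the modified one is

$$
Ee^{y\cdot y'}-1\le C\,E(y\cdot y')^2=C\,\|\operatorname{Cov}y\|_F^2=O(1/n).
$$

By dominated convergence over $\vartheta$, the replacement costs $o(1)$ in total variation.

In the modified model, the target (18) and the outcomes are jointly Gaussian given $(Q,W)$. The posterior variance of the target is $2\kappa\lambda+v_0+v_1$, where $v_w$ is the error variance of the best linear predictor of the $w$th summand from the outcomes in arm $w$. The covariance of $m_w$ in (17) dominates $\lambda P_L$. Hence

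$$
v_w\ge\min_\omega\Big\{\frac{\sigma_w^2\|\omega\|^2}{n}+\frac{\lambda\|P_L(\omega-\mathbf 1)\|^2}{n}+D\Big(\frac{(\omega-\mathbf 1)\cdot F_w}{n}\Big)^2\Big\}, \tag{19}
$$

where $\omega$ ranges over the vectors supported on arm $w$.

Let $\phi_K(v)=E[vG^2\wedge K]$. By Anderson's lemma, the Bayes risk is at least $E\phi_K(2\kappa\lambda+v_0+v_1)-o(1)$. Now condition the prior on $\mathcal P_n(\delta,R)$, where $v_\tau$ is bounded. If $v_0+v_1\ge v-o_P(1)$ for a constant $v\ge0$, we obtain

$$
\liminf_n\mathcal R_n(\delta,R,K)\ge\phi_K(2\kappa\lambda+v)-2\kappa\lambda\qquad\text{for every }\delta>0 .
$$

Letting $K\to\infty$ gives $\underline{\mathcal R}(R)\ge v$.

*Step 4: the least favorable perturbation.* Take $w=1$ and use the notation of Section 6.4. Let $\|z\|_{\rm tr}^2=\sum_iW_iz_i^2$. For any $y\in L$, put $z=y+F$. Insert $\|\omega\|^2\ge2\omega\cdot z-\|z\|_{\rm tr}^2$ in (19) and complete the other two squares. This gives

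$$
v_1\ge\sigma_1^2\,\frac{2\,\mathbf 1\cdot z-\|z\|_{\rm tr}^2}{n}-\frac{\sigma_1^4\|y\|^2}{n\lambda}-\frac{\sigma_1^4}{D}. \tag{20}
$$

Apply both Lemma 4 and (6) to the invariant vector $F-\mathcal Kf(\hat U,W)$, and subtract. The result is $\|F-\mathcal Kf(\hat U,W)\|^2=o_P(n)$. Lemma 4 and Proposition 3 also give $\hat r\cdot F=o_P(n)$.

Fix $\epsilon>0$. By Lemma 6, choose $f$ with $E[W\{\mathcal Kf(\tilde U,1)-kh(\tilde U)\}^2]\le\epsilon$. Let $y\in L$ agree with $\hat\omega-\hat k\hat h$ on the treated arm. Such a $y$ exists because $\Pi(\hat\omega-\hat k\hat h)=0$. By Lemma 1 and Proposition 3, $\|y\|^2\le Cn$ with probability tending to one, where $C$ depends only on $(\alpha,\gamma,\kappa)$.

Since $\hat r\cdot z=\hat r\cdot F=o_P(n)$,

$$
2\,\mathbf 1\cdot z-\|z\|_{\rm tr}^2=\|\hat\omega\|^2-\|\hat\omega-z\|_{\rm tr}^2+o_P(n)\ge n\{V_1(s_*)-\epsilon\}-o_P(n).
$$

Treat the control arm in the same way, and let $\epsilon\to0$ and $D\to\infty$. Since $\lambda=R^2/(2\kappa)$, we obtain $\underline{\mathcal R}(R)\ge V_*-C/R^2$.

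For the other bound, take $y=0$ in (20), and choose $f$ with $E[W\{\mathcal Kf(\tilde U,1)-1-g(\tilde U)\}^2]\le\epsilon$. We have $E[W\{1+g(\tilde U)\}\mid U]=1$. Therefore

$$
\bar F\to Ef(U)=E\big[W\{1+g(\tilde U)\}\,\mathcal Kf(\tilde U,1)\big].
$$

The first fraction in (20) then has a limit of at least

$$
E\big[W\{1+g(\tilde U)\}^2\big]-\epsilon=E[1/\pi]+A(e^{s^2}-1)-\epsilon .
$$

Adding the two arms, and letting $\epsilon\to0$ and $D\to\infty$, gives $\underline{\mathcal R}(R)\ge V_\dagger$. ∎

### 6.7 Proofs of Theorem 3 and Corollary 1

For Theorem 3, it suffices to take $w=1$. Put $z=\omega_1-\hat\omega_1$. With probability tending to one both estimators are balanced, so $z=\Pi z$ and $z\cdot\hat\omega=\hat k\,z\cdot\hat h$.

Both estimators are consistent when $\mu_1=f(U)$ and $\mu_0=0$, and their noise terms are $o_P(1)$. Hence $z\cdot f(U)=o_P(n)$ for each bounded Lipschitz $f$. By (6), $z\cdot\mathcal Kf(\hat U,1)=o_P(n)$. Lemma 6 and Cauchy–Schwarz then give $z\cdot\hat h=o_P(n)$. Thus

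$$
\|\omega_1\|^2=\|\hat\omega_1\|^2+\|z\|^2+o_P(n),
$$

and Proposition 3 completes the proof. ∎

For Corollary 1, use (7) with $\hat U=U$ and $\hat s=0$. Section 6.4 applies with $\zeta_i=0$, $s=0$ and $\mathcal Kf=f$. In this case (6) is trivial, and Lemma 6 is the density of bounded Lipschitz functions in $L^2$. Section 6.5 then gives the upper bound $V(0)$.

For the lower bound, use the prior of Section 6.6 and reveal the vector $U$. Together with the covariates, it determines $\pi$. Step 2 reduces the data to $(Q,U,W,Y)$. Steps 3 and 4 then apply conditionally on $(Q,U,W)$, with $F_w=f_w(U)$ and with no need to modify the outcomes. They give $\underline{\mathcal R}(R)\ge V(0)-C/R^2$. ∎
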